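# Feedforward Fidelity Bounds Itself: A Short Proof of the Backward Mixing Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A feedforward computational graph can be judged by how quickly it moves information and by how sharply that information arrives. Tjandra et al. (2026) linked the two by showing that the normalised minimax fidelity $F(G)$ and the backward mixing time $T_{bwd}(G)$ satisfy $F(G)\le\frac83\cdot T_{bwd}(G)$. We give a simpler proof, valid for arbitrary positive edge weights. A single matrix product shows that the sum $S$ of the nodes' maximal fidelities obeys
$$S\le 1+T_{bwd}(G)+S/4,$$
and the theorem follows because $F(G)\le S$. The proof uses no induction, decay estimate or infinite series. It gives $F(G)\le\frac43(T_{bwd}(G)+1)$, which is tight up to an additive constant at every value of the mixing time. The same argument covers graphs with several sources and graphs with cycles.

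## 1. Introduction

In a causal sequence model, each position reads only from itself and from earlier positions. The permitted reads form a feedforward graph. Vitvitskyi et al. (2025) proposed comparing such graphs by their *mixing time*, which should be small, and their *minimax fidelity*, which should be large. Tjandra et al. (2026, Theorem 5.1) proved that
$$F(G)\le\tfrac83\cdot T_{bwd}(G)$$
whenever $G$ has a unique source and a unique sink. For a graph that is isomorphic to its own reversal, fast mixing therefore forces low fidelity.

Their proof goes through the time a backward random walk takes to be absorbed at the source. It bounds each node's maximal fidelity by a sum over all times, and exchanges sums to obtain a series of survival probabilities. It iterates the Markov property to show that survival for $k$ mixing times has probability at most $4^{-k}$. It then cuts the series into blocks, controls each block by monotonicity, and sums the resulting geometric series.

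We avoid the absorption time by comparing the maximal fidelities **with themselves**. Write $T=T_{bwd}(G)$. The nodes whose fidelity peaks before time $T$ share at most $T$ units of mass. Every later peak comes from mass that was present $T$ steps earlier, and only a quarter of that mass remains outside the source. The late peaks outside the source thus make up at most a quarter of the sum of all peaks. Our contributions are as follows:

- **A Short Proof.** We derive the full theorem from one inequality between finite sums (Section 4.1). This proof needs only the definitions in Section 3.
- **Nothing is Lost.** The resulting bound is tight up to an additive constant for every $T$. We also note that the best constant in place of $\frac83$ is $2$ (Section 4.2).
- **Fewer Assumptions.** The argument extends to several sources, a case that Tjandra et al. left for future work. It also extends to graphs with cycles, where the absorption time need not exist (Section 5).

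## 2. Related Work

The metrics are due to Vitvitskyi et al. (2025). The theorem is due to Tjandra et al. (2026), whose proof is the only earlier one we know. We keep two of their ideas: bounding the smallest fidelity by an average, and bounding a maximum by a sum. We apply the second only to the first $T$ time steps.

Norris et al. (2014, Proposition 1.5) study the sum of maximal transition probabilities for reversible Markov chains, and bound it in terms of the stationary probability of the starting state. To pass from even to odd times, they move a supremum inside a matrix product, as we do. The same elementary step underlies the post-processing inequality for maximal leakage (Issa et al., 2020). Solving an inequality that has the unknown on both sides is also standard, as in the folklore restart bound $H\le T+H/4$ for a worst-case expected hitting time $H$. Our contribution is to apply such a restart directly to the maximal fidelities. None of our proofs relies on a result from these works.

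## 3. Background

We use the setting of Tjandra et al. (2026). A feedforward graph $G$ has nodes $1,\dots,n$ with $n\ge2$, and each of its edges $(j,i)$ satisfies $j\le i$. The weight $A_{ij}$ is positive when $(j,i)$ is an edge and zero otherwise. This includes both *uniform* graphs, whose weights all equal one, and *non-uniform* graphs. There are three standing assumptions:

- **Self-Loops.** Each pair $(i,i)$ is an edge.
- **Unique Sink.** Only node $n$ has no edge to a later node.
- **Unique Source.** Only node $1$ has no edge from an earlier node.

### 3.1. Measuring Sharpness: Normalised Minimax Fidelity

The diffusion matrix $\boldsymbol\Delta$ has entries $\Delta_{ij}=A_{ij}/\sum_kA_{ik}$. We write $\Delta^t_{ij}$ for the entries of $\boldsymbol\Delta^t$, each of whose rows is a probability vector. The maximal fidelity of node $i$ and the normalised minimax fidelity of $G$ are
$$\phi_i=\sup_{t\ge0}\Delta^t_{ni}\in[0,1],\qquad F(G)=n\cdot\min_i\phi_i .$$
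We write a supremum because, at the source, the value is reached only in the limit.

### 3.2. Measuring Speed: Backward Mixing Time

Reversing the edges transposes $\mathbf A$, so the column-normalised walk matrix of the reversed graph is $\boldsymbol\Delta^\top$. (Tjandra et al. also renumber the nodes in reverse order, which changes no distances.) The stationary distribution is the point mass $\mathbf e_1$. The backward mixing time $T=T_{bwd}(G)$ is the least $t\ge0$ such that
$$\|(\boldsymbol\Delta^\top)^t\mathbf x-\mathbf e_1\|_1<\tfrac12\quad\text{for every probability vector }\mathbf x .$$

By convexity it is enough to test $\mathbf x=\mathbf e_j$. The vector $(\boldsymbol\Delta^\top)^t\mathbf e_j$ is row $j$ of $\boldsymbol\Delta^t$, and its distance from $\mathbf e_1$ is twice its mass outside node $1$. So $T$ is the least time at which
$$\sum_{i\ne1}\Delta^T_{ji}<\frac14\qquad\text{for every node } j. \tag{1}$$
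This fails at time $0$ for $j=n$, so $T\ge1$. We take $T$ to be finite, as there would otherwise be nothing to prove.

## 4. The Fidelity Bound

### 4.1. Total Fidelity Bounds Itself

**Theorem 4.1.** *Let $G$ be a uniform or non-uniform feedforward graph on $n\ge2$ nodes with a unique source and a unique sink. Then*
$$F(G)\le\frac43\big(T_{bwd}(G)+1\big)\le\frac83\cdot T_{bwd}(G).$$

*Proof.* Let $S=\sum_i\phi_i$, so that $F(G)\le S\le n$. For every $t\ge T$,
$$\Delta^t_{ni}=\sum_j\Delta^{t-T}_{nj}\,\Delta^T_{ji}\le\sum_j\phi_j\,\Delta^T_{ji}.$$
Allowing also for the times $t<T$, we get
$$\phi_i\le\sum_{t=0}^{T-1}\Delta^t_{ni}+\sum_j\phi_j\,\Delta^T_{ji}. \tag{2}$$
Sum (2) over $i\ne1$. The left side gives $S-\phi_1\ge S-1$. The first term on the right gives at most $T$, since rows sum to one. The second gives at most $S/4$, by (1). Hence
$$S-1\le T+S/4,$$
that is, $S\le\frac43(T+1)$. This is at most $\frac83T$ because $T\ge1$. □

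This completes the proof of the main theorem of Tjandra et al. The remaining results show what else the argument gives.

### 4.2. Tightness of the Bound

The penultimate line of the original proof is the estimate $F(G)\le\frac{n}{n-1}\cdot\frac43T$. Inequality (2) recovers this too, and the optimal constant follows by treating $n=2$ separately.

**Corollary 4.2.** *Under the hypotheses of Theorem 4.1,*
$$F(G)\le\frac{n}{n-1}\cdot\frac43\,T_{bwd}(G)\qquad\text{and}\qquad F(G)\le2\cdot T_{bwd}(G).$$
*The constant $2$ is attained.*

*Proof.* Let $S'=\sum_{i\ne1}\phi_i$. Since $\Delta_{11}=1$, the term $j=1$ in (2) vanishes for $i\ne1$. The same summation therefore gives $S'\le T+S'/4$, and so
$$F(G)\le\frac n{n-1}S'\le\frac n{n-1}\cdot\frac43T .$$
For $n\ge3$ this is at most $2T$. For $n=2$ we have $F(G)\le2\le2T$.

For equality, take $n=2$ with $A_{11}=A_{22}=1$ and $A_{21}=4$. Then $T=1$, $\phi_2=1$ and $\phi_1=\sup_t(1-5^{-t})=1$, so $F(G)=2$. □

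Tjandra et al. show tightness up to a constant factor using graphs of bounded mixing time. For weighted graphs, the first inequality of Theorem 4.1 is within an *additive* constant of optimal at every mixing time. Our example is a weighted version of the layered motif that Vitvitskyi et al. (2025) found with FunSearch.

**Theorem 4.3.** *For every integer $T\ge1$ and every $\varepsilon>0$, there is a graph $G$ satisfying the assumptions of Section 3 with $T_{bwd}(G)=T$ and $F(G)\ge\frac43T-1-\varepsilon$.*

*Proof Sketch.* The backward walk crosses one layer per step and spreads uniformly over it. Every $T$ steps, just over three quarters of its remaining mass goes to the source, and the layers become four times narrower. All nodes other than the source and sink then have nearly the same maximal fidelity. Appendix A gives the full proof. □

## 5. Beyond Feedforward Graphs with One Source

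Inequality (2) holds for any row-stochastic matrix and any $T\ge1$. This allows two extensions, in which $\phi_i$, $S$ and $F(G)$ are defined as before.

### 5.1. Graphs with Several Sources

**Theorem 5.1.** *Let $G$ be a feedforward graph with self-loops, and let $U\ne\{1,\dots,n\}$ be its set of sources. Let $T$ be the least time at which $\sum_{i\notin U}\Delta^T_{ji}<\frac14$ for every $j$. Then $F(G)\le\frac43(T+1)\le\frac83T$.*

*Proof.* For $u\in U$ we have $\Delta_{uu}=1$, so $\Delta^t_{nu}$ is non-decreasing in $t$. Hence $\sum_{u\in U}\phi_u=\lim_t\sum_{u\in U}\Delta^t_{nu}\le1$. Summing (2) over $i\notin U$ again gives $S-1\le T+S/4$. Finally, $T\ge1$ because some node lies outside $U$. □

### 5.2. Graphs with Cycles

**Theorem 5.2.** *Let $\boldsymbol\Delta$ be any $n\times n$ row-stochastic matrix and let $T\ge1$. Suppose that every row of $\boldsymbol\Delta^T$ is within $\ell_1$ distance $\frac12$ of one probability vector $\boldsymbol\pi$. Then $S\le\frac43(T+1)$.*

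*Proof.* Put $R_{ji}=\max(\Delta^T_{ji}-\pi_i,\,0)$. Row $j$ of $\mathbf R$ sums to half the $\ell_1$ distance between row $j$ of $\boldsymbol\Delta^T$ and $\boldsymbol\pi$, and so to at most $\frac14$. For $t\ge T$,
$$\Delta^t_{ni}\le\sum_j\Delta^{t-T}_{nj}(\pi_i+R_{ji})\le\pi_i+\sum_j\phi_jR_{ji}.$$
Thus $\phi_i\le\pi_i+\sum_{t<T}\Delta^t_{ni}+\sum_j\phi_jR_{ji}$. Summing over all $i$ gives $S\le1+T+S/4$. □

**Remark.** The argument still works where the two main estimates of the original proof fail. Take the $2\times2$ matrix with diagonal entries $0.7$ and off-diagonal entries $0.3$, and let $\boldsymbol\pi=(\frac12,\frac12)$. Theorem 5.2 applies with $T=1$. However, both sums $\sum_t\Delta^t_{ni}$ diverge. The total variation distance from $\boldsymbol\pi$ after $k$ steps is $\frac12(0.4)^k$, which exceeds $4^{-k}$ for every $k\ge2$.

## 6. Conclusion

The bound of fidelity by backward mixing time comes from splitting the total fidelity into three parts. The source contributes at most $1$, the early peaks contribute at most $T_{bwd}(G)$, and the late peaks contribute at most a quarter of the total. We leave two questions open:

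- **Uniform Graphs.** Our upper bounds hold for all weights, but our extremal examples use unequal weights. The best constants for uniform graphs may be smaller.
- **Averaged Mixing Time.** The proof applies (1) to every row. A bound on the average row does not directly control the $\phi$-weighted sum in (2), so the average-case question raised by Tjandra et al. is not addressed here.

## Impact Statement

This work simplifies the proof of a known inequality and introduces no model or dataset. We foresee no direct societal risk.

## A. Proof of Theorem 4.3

Fix an integer $K\ge2$ and a number $q\in(0,\frac14)$. The graph consists of the source and of layers $0,1,\dots,KT-1$. Layer $0$ contains only the sink, and each layer $\ell\ge1$ has $4^{K-\lfloor\ell/T\rfloor}$ nodes. Number the source first, followed by the layers in decreasing order of $\ell$. Counting only the layers $\ell\ge1$,
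$$n\ge T\sum_{k=0}^{K-1}4^{K-k}-4^K=4^K\Big(\tfrac43T\,(1-4^{-K})-1\Big).$$

We take the edge weights to be the following transition probabilities of the backward walk. For now, only the source has a self-loop.

- For $1\le\ell<KT$ with $T\nmid\ell$, a node of layer $\ell-1$ moves to a uniformly random node of layer $\ell$.
- For $1\le\ell<KT$ with $T\mid\ell$, it does so with probability $q$, and otherwise moves to the source.
- The nodes of the last layer move to the source, and the source stays where it is.

Any $T$ consecutive integers include a multiple of $T$. So from any starting node, the mass outside the source after $T$ steps is at most $q<\frac14$. From the sink, that mass equals $1$ at all times before $T$. The backward mixing time is therefore exactly $T$.

A node $i$ in layer $\ell\ge1$, with $k=\lfloor\ell/T\rfloor$, has
$$\Delta^\ell_{ni}=q^k\,4^{k-K}\ge(4q)^K4^{-K}.$$
For the sink and the source, $\Delta^0_{nn}=\Delta^{KT}_{n1}=1$. Hence
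$$n\cdot\min_i\max_{t\le KT}\Delta^t_{ni}\ge(4q)^K\Big(\tfrac43T\,(1-4^{-K})-1\Big). \tag{3}$$
Choose $K$ large, and then $q$ close to $\frac14$, so that the right side exceeds $\frac43T-1-\varepsilon$.

Finally, add a self-loop of weight $\delta>0$ at each non-source node. The graph now satisfies all three assumptions of Section 3. The entries of $\boldsymbol\Delta^0,\dots,\boldsymbol\Delta^{KT}$ are continuous in $\delta$. For small $\delta$, the mixing time is therefore still $T$, and the left side of (3) still exceeds $\frac43T-1-\varepsilon$. That left side is at most $F(G)$. □
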